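# Accurate Inference with Bounded Tree-width Bayesian Networks: Tight Bounds for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks of low tree-width are learned to make inference fast, but data seldom come from such a network. We determine how much tree-width is needed for accurate inference when nothing is assumed about the true distribution. For $n$ variables with $q$ states, the tree-width that is necessary and sufficient for answering all queries on $r$ variables with a small error $\varepsilon$ is
$$\Theta\left(\min\left\{n,\ \frac r\varepsilon\left(1+\frac{\log\log n}{\log(qr/\varepsilon)}\right)\right\}\right).$$
The bound is tight in all four parameters, and no hidden variables are used. Any given network can be made this accurate by adding the same amount to its tree-width, at a vanishing loss of log-likelihood per variable. In contrast, with maximum likelihood parameters every structure may need tree-width $\Omega(n)$, already for pairs of variables. The upper bound rests on a theorem on stable committees from social choice theory, and the lower bound on lifts of expanders.

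## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per node. Its main use is to answer *queries*, that is, to give the distribution of some target variables after some evidence variables have been observed. This is NP-hard in general (Cooper, 1990), but it can be done in time exponential only in the *tree-width* of the network.

For this reason, many algorithms learn networks under a tree-width bound (Chow and Liu, 1968; Elidan and Gould, 2008; Korhonen and Parviainen, 2013; Parviainen et al., 2014; Nie et al., 2014). They all maximize a score based on the likelihood. Parviainen et al. (2014) close their paper by pointing to what this leaves unanswered. The true distribution usually violates the bound, so how far are the inferred probabilities from the true ones? And when is it better to drop the bound and infer approximately?

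Few guarantees of this kind are known. Beygelzimer and Rish (2003) study the trade-off between tree-width and the divergence of the whole distribution. Greiner et al. (1997) observe that likelihood and accuracy on queries are different objectives, and Wang et al. (2008) use trees with hidden variables as substitutes for intractable networks. Bresler and Karzand (2020) and Boix-Adserà et al. (2021) bound the error on all small queries when the true distribution is a tree Ising model or close to one. The latter also show that the maximum likelihood tree can fail on a misspecified model.

For arbitrary distributions we know of two bounds. First, a sample of size $O((q^r+r\log n)/\varepsilon^2)$ preserves all marginals on $r$ variables, by the standard argument of Althöfer (1994). The tree-width of its empirical distribution is at most the sample size. Second, correlation rounding (Raghavendra and Tan, 2012; Manurangsi and Raghavendra, 2017) gives, for binary variables, a network of tree-width $k$ with error $O(r/\sqrt k)$ on a *uniformly random* set of $r$ variables. The square root in the underlying lemma cannot be improved (Jain et al., 2019), and the result says nothing about a particular query.

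We determine the worst-case answer up to a constant factor. For every distribution and every $\delta$ there is a single network of tree-width
$$O\left(\frac1\delta\left(1+\frac{\log\log n}{\log(q/\delta)}\right)\right)$$
whose marginal on *every* set $T$ of variables has error at most $\delta|T|$. We prove that this is optimal for each query size $r\ge2$ separately. Thus the required tree-width is set by the queries, and the number of variables hardly matters. For fixed $q$, $r$ and $\varepsilon$ it is $\Theta(\log\log n)$, so exact inference takes time $n(\log n)^{O(1)}$.

The construction can be applied on top of a score-optimal network and nearly preserves its likelihood. However, the usual parameter estimates cannot give this accuracy. We exhibit a network of in-degree three on which they fail for every structure of sublinear tree-width.

Section 2 gives the preliminaries. We construct the networks in Section 3 and prove the lower bound in Section 4. Section 5 treats learning from data, positive tables, hidden variables and maximum likelihood parameters. In Section 6 we return to the choice between exact and approximate inference.

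## 2 PRELIMINARIES

### 2.1 Bayesian Networks and Queries

Let $N$ be a set of $n\ge3$ nodes. Node $v$ carries a variable $X_v$ with values in $\mathbb Z_q=\{0,\dots,q-1\}$, where $q\ge2$. Networks have no other nodes unless we say so. Logarithms are natural, and the constants in asymptotic notation are absolute.

For a distribution $P$ and $T\subseteq N$, we write $P(x_T)$ for the probability that $X_T=x_T$. Let
$$d_T(P,Q)=\frac12\sum_{x_T}|P(x_T)-Q(x_T)|,\qquad d^{(r)}(P,Q)=\max_{|T|\le r}d_T(P,Q).$$
The latter is the local total variation distance used by Bresler and Karzand (2020). It also controls conditional probabilities. For targets $T$ and evidence nodes $E$, the triangle inequality gives
$$\sum_{x_E}P(x_E)\,d_T\big(P(\cdot\mid x_E),Q(\cdot\mid x_E)\big)\le 2\,d_{T\cup E}(P,Q).$$

We denote the Kullback–Leibler divergence by $\mathrm{KL}(P\|Q)$. Minimizing it over $Q$ is the same as maximizing the expected log-likelihood.

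We will use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $c_i$ when its $i$th argument changes, then it exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum_i c_i^2)$.

### 2.2 Tree-width

The tree-width of a network is that of its moralized graph. The *tree-width of a distribution* is the least tree-width of a network that represents it. Our upper bounds use the following observation.

**Lemma 1** *Let $S\subsetneq N$, and let $F$ be a graph on $N\setminus S$ of tree-width at most $w$. Suppose that $Q(\cdot\mid x_S)$ is a product of nonnegative functions on cliques of $F$ whenever $Q(x_S)>0$. Then $Q$ has tree-width at most $w+|S|$.*

*Proof.* Triangulate $F$ with width at most $w$, and join each node of $S$ to all other nodes. The result is a triangulated graph of width at most $w+|S|$, and $Q$ factorizes over its cliques. Summing out the variables in a perfect elimination order expresses $Q$ as a network whose moralized graph is contained in this graph. □

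Our lower bounds use expanders. An *$M$-lift* of a graph replaces each vertex by a set of $M$ vertices, called its *fibre*, and each edge by a perfect matching between two fibres. Marcus et al. (2015) proved that there are cubic bipartite graphs $G_0=K_{3,3},G_1,G_2,\dots$, each a 2-lift of the previous one, whose second largest eigenvalues are at most $2\sqrt2$. Thus $G_i$ has $3\cdot2^i$ vertices on each side, and $G_{i+j}$ is a $2^j$-lift of $G_i$.

**Lemma 2** *Consider a network of tree-width $k$ whose nodes include the vertex set $V$ of some $G_j$, where $k+1\le|V|/300$. Its nodes can be partitioned into sets $A$, $S$ and $B$ such that $|S|\le k+1$, the variables $X_A$ and $X_B$ are independent given $X_S$, and at least a fraction $1/60$ of the edges of $G_j$ join $A$ to $B$.*

*Proof.* The moralized graph has a separator $S$ of size at most $k+1$ whose sides $A$ and $B$ each contain at most $2|V|/3$ nodes of $V$ (Robertson and Seymour, 1986). Separation implies conditional independence (Lauritzen, 1996).

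We have $0.33|V|\le|A\cap V|\le2|V|/3$. By the eigenvalue bound, at least $(3-2\sqrt2)\cdot0.33\cdot0.67\,|V|>0.035|V|$ edges of $G_j$ leave $A\cap V$. At most $3|S|\le0.01|V|$ of them end in $S$. Hence at least $|V|/40$ of the $3|V|/2$ edges join $A$ to $B$. □

We call the edges of $G_j$ between $A$ and $B$ *cut edges*.

### 2.3 Problem Statement

**Problem 1** *Given $n$, $q$, $r\ge2$ and $\varepsilon>0$, determine the least number $k^*(n,q,r,\varepsilon)$ such that every distribution $P$ on $\mathbb Z_q^N$ has a network $Q$ of tree-width at most $k^*$ with $d^{(r)}(P,Q)\le\varepsilon$.*

## 3 CONSTRUCTING ACCURATE NETWORKS

We say that a distribution is *indexed* by $S\subseteq N$ if no two points of its support agree on $S$. The values that $X_S$ takes on the support form its *code*. By Lemma 1, such a distribution has tree-width at most $|S|$.

Our plan is to keep the distribution of $X_S$ nearly intact and to store one sample of the other variables for each value of $X_S$. This works for a query $T$ if the outcome on $S$ is usually much less probable than the outcome on $T$. The difficulty is that the informative variables differ from one outcome to another, while a single small set $S$ has to serve all queries.

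We resolve this by treating outcomes as voters and nodes as candidates. Jiang et al. (2020, Theorem 1) proved the following. Suppose that each of finitely many voters has a weak order on the subsets of a finite set, in which every set is at least as good as its subsets. Then for every $K>0$ there is a set $S_0$ of size at most $K$ such that no set $T$ is strictly preferred to $S_0$ by more than a fraction $32|T|/K$ of the voters.

For the rest of this section, fix $P$ and $0<\delta\le1/2$, and put
$$\alpha=\frac1{\lceil9/\delta\rceil},\qquad\eta=\frac{\alpha}{\log n\cdot\log(q/\alpha)},\qquad\Lambda=\frac{6\log n}{\alpha^2\eta^2}.$$
For $\lambda\ge1$, we call a set $S_0$ *$\lambda$-stable* if
$$P\{x:P(x_{S_0})>\lambda P(x_T)\}\le\alpha|T|\qquad\text{for all }T\subseteq N.$$

**Lemma 3** *There is a 1-stable set of size at most $32/\alpha$.*

*Proof.* Let outcome $x$ be a voter of weight $P(x)$ who strictly prefers $T$ to $T'$ when $P(x_T)<P(x_{T'})$. Enlarging a set never makes it worse. If the weights are rational, we replicate the voters and apply the theorem above with $K=32/\alpha$. Otherwise we keep the preferences fixed and take rational weights that converge to $P$. Some set is chosen infinitely often, and it satisfies the inequalities in the limit. □

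Stability makes $x_{S_0}$ at most as probable as $x_T$, whereas we need it to be much less probable. We gain the missing factor by adding sparse noise to a few more nodes. The sampling step that follows is a variant of soft covering (Wyner, 1975) and of the purification of mixed strategies (Aumann et al., 1983).

**Lemma 4** *Let $S_0$ be $\lambda$-stable, let $b$ be the least integer with $((q-1)/\alpha)^b\ge\lambda\Lambda$, and suppose that $|S_0|+b/\alpha<n$. Then there is a distribution $\mu$, indexed by a set $S$ of size $|S_0|+b/\alpha$ and with code $C$, such that*
$$d_T(P,\mu)\le7\alpha|T|\ \text{ for all }T\subseteq N,\qquad P(X_S\in C)\le8\eta.$$

*Proof.* Let $S$ consist of $S_0$ and $b$ further disjoint blocks of $1/\alpha$ nodes. Let $Z$ be uniform among the $((q-1)/\alpha)^b$ vectors that have exactly one nonzero entry in each block and vanish elsewhere. Draw $X$ from $P$ independently of $Z$, and let $P'$ be the distribution of $Y=X+Z$ modulo $q$. Since $\Pr[Z_T\ne0]\le\alpha|T|$, we have
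$$d_T(P,P')\le\alpha|T|.\tag{1}$$
Write $p_s=\Pr[Y_S=s]$. Summing over the values of $Z$ gives
$$p_s\le\frac{P(s_{S_0})}{\lambda\Lambda}\le\frac1\Lambda.\tag{2}$$

For each $s$ with $p_s>0$, draw a point $y^s$ from $P'(\cdot\mid Y_S=s)$ and a bit $\xi_s$ that equals 1 with probability $\eta$. All these draws are independent. Let $\tilde\mu$ be the measure that gives mass $\xi_sp_s/\eta$ to $y^s$. Its expectation is $P'$.

Fix a nonempty $T$ with $\alpha|T|\le1/2$; for other sets the claimed bound is trivial. For a value $t$ of $Y_T$, call the pair $(s,t)$ *good* if $p_s\le2P'(t)/\Lambda$. Notice that $P'(t)\ge P(t)\Pr[Z_T=0]\ge P(t)/2$. Thus, by (2), the pair $(Y_S,Y_T)$ is good whenever $Z_T=0$ and the value $x$ of $X$ satisfies $P(x_{S_0})\le\lambda P(x_T)$. By stability, the pairs that are not good have total probability at most $2\alpha|T|$.

We now bound $\Delta_T=\sum_t|\tilde\mu(t)-P'(t)|$. For each $t$, split the sum
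$$\tilde\mu(t)=\sum_s\frac{\xi_sp_s}{\eta}\,\mathbf 1[y^s_T=t]$$
according to whether $(s,t)$ is good. The pairs that are not good contribute at most $4\alpha|T|$ to $\mathbb E\Delta_T$ in total. The sum over the good pairs has variance at most
$$\sum_{s:\,(s,t)\text{ good}}\frac{p_s}{\eta}\Pr[Y_S=s,\,Y_T=t]\le\frac{2P'(t)^2}{\eta\Lambda}\le\alpha^2P'(t)^2.$$
Adding the standard deviations over $t$, we get $\mathbb E\Delta_T\le4\alpha|T|+\alpha\le5\alpha|T|$.

Changing one pair $(\xi_s,y^s)$ changes $\Delta_T$ by at most $2p_s/\eta$, and $\sum_sp_s^2\le1/\Lambda$ by (2). McDiarmid's inequality gives
$$\Pr[\Delta_T>6\alpha|T|]\le\exp(-\alpha^2\eta^2\Lambda|T|^2/2)\le n^{-3|T|}.$$
Summed over all $T$, this is at most $\sum_{j\ge1}n^{-2j}\le1/8$. Further, for $C=\{s:\xi_s=1\}$ the expectation of $P(X_S\in C)$ is at most $\eta$. Hence, with probability at least $3/4$, we have both $P(X_S\in C)\le8\eta$ and $\Delta_T\le6\alpha|T|$ for all the sets $T$ considered.

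Fix such an outcome. Taking $|T|=1$ shows that the total mass of $\tilde\mu$ is within $6\alpha<1$ of one. Its normalization $\mu$ is indexed by $S$, has code $C$, and satisfies $d_T(P',\mu)\le(6\alpha|T|+6\alpha)/2\le6\alpha|T|$. Together with (1), this proves the lemma. □

The distribution $\mu$ answers small queries well, but it gives probability zero to most outcomes. However, the true distribution rarely hits the code. We can therefore hand all other values of $X_S$ to a network $R$ of our choice, such as a score-optimal one.

**Theorem 1** *Let $P$ be any distribution, $R$ any network of tree-width $w$, and $0<\delta\le1/2$. There is a network $Q$ of tree-width at most*
$$w+O\left(\frac1\delta\left(1+\frac{\log\log n}{\log(q/\delta)}\right)\right)$$
*such that $d_T(P,Q)\le\delta|T|$ for all $T\subseteq N$, and*
$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|R)+\frac{\delta n}{\log n}+\log\frac{10}{\delta}.\tag{3}$$

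*Proof.* We have $\log\Lambda=O(\log\log n+\log(q/\delta))$ and $(q-1)/\alpha\ge q/\delta$. Thus the number $b$ in Lemma 4 satisfies
$$b=O\left(1+\frac{\log\lambda+\log\log n}{\log(q/\delta)}\right).\tag{4}$$
Take $S_0$ from Lemma 3, with $\lambda=1$. It suffices to achieve tree-width $w+|S_0|+b/\alpha$. If $|S_0|+b/\alpha\ge n$, we take $Q=P$. Otherwise, let $\mu$, $S$ and $C$ be given by Lemma 4.

Obtain $\nu$ from $\mu$ by replacing each variable outside $S$, independently with probability $\alpha$, by a uniform value. For $s\in C$, the conditional $\nu(\cdot\mid s)$ is a product distribution whose factors are at least $\alpha/q$. Define the distribution
$$Q(x)=\begin{cases}\big((1-\alpha)\nu(x_S)+\alpha R(x_S)\big)\,\nu(x\mid x_S)&\text{if }x_S\in C,\\ \alpha R(x)&\text{otherwise.}\end{cases}$$
Given $x_S$, it is either a product distribution or $R(\cdot\mid x_S)$. Lemma 1, applied to the moralized graph of $R$ with $S$ removed, shows that $Q$ has tree-width at most $w+|S|$.

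Since $Q\ge(1-\alpha)\nu$, every nonempty $T$ satisfies
$$d_T(P,Q)\le d_T(P,\mu)+d_T(\mu,\nu)+d_T(\nu,Q)\le7\alpha|T|+\alpha|T|+\alpha\le\delta|T|.$$

Finally, $Q(x)=\alpha R(x)$ if $x_S\notin C$, and $Q(x)\ge\alpha R(x)(\alpha/q)^n$ if $x_S\in C$. Therefore
$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|R)+\log(1/\alpha)+8\eta n\log(q/\alpha),$$
which implies (3). □

The bound (3) also says something about queries with much evidence. By the chain rule, $\mathrm{KL}(P\|Q)/n$ is the average excess log-loss of predicting each variable from its predecessors, in any order. For fixed $\delta$, the network $Q$ is within $o(1)$ of $R$ on this average.

## 4 A MATCHING LOWER BOUND

The construction above spends $1/\alpha$ nodes on each block because no node may be disturbed often. Next, we build a distribution that forces this cost on every network.

Let $H=G_i$, and number the vertices on each of its sides by $1,\dots,L$. Let $G=G_{i+j}$, which is an $M$-lift of $H$ with $M=2^j$. Assume that $4LM\le n$. The set $N$ consists of the vertices of $G$, of *threshold nodes* with variables $U_1,\dots,U_{L-1}$ and $U'_1,\dots,U'_{L-1}$, and of *padding nodes*. We also use the constants $U_0=U'_0=0$ and $U_L=U'_L=1$. A sample from $P$ is drawn as follows.

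1. Choose a uniformly random edge $(g,h)$ of $H$, with $g$ on the left.
2. Set $U_a=\mathbf 1[a\ge g]$ and $U'_a=\mathbf 1[a\ge h]$ for all $a$.
3. For each of the $M$ edges of $G$ above $(g,h)$, choose one endpoint by an independent fair coin and set its variable to 1.
4. Set all other variables to 0.

Throughout this section, $Q$ is a network of tree-width $k$ with $d^{(r)}(P,Q)\le\varepsilon$, where $r\ge2$.

A *transversal* is a set that consists of all threshold nodes, one node from each fibre, and at most $L$ padding nodes. We first show that accuracy on small sets implies accuracy on entire transversals. This is the purpose of the threshold nodes.

**Lemma 5** *Every transversal $W$ satisfies $d_W(P,Q)=O((1+L/r)\varepsilon)$.*

*Proof.* Write $\kappa=(1+L/r)\varepsilon$. Consider the map that replaces values above 1 by 1 and sets the padding variables to 0. It fixes $P$ and acts on each variable separately, so it does not increase $d^{(r)}$. By testing the at most $5L$ variables of $W$ in groups of $r$, we see that it changes $X_W$ with $Q$-probability $O(\kappa)$. We may thus assume that all variables are binary, and ignore the padding.

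Let $Y_g$ and $Y'_h$ be the variables of $W$ in the left fibre $g$ and the right fibre $h$. Call an assignment to $W$ *valid* if it satisfies
$$U_{g-1}\le U_g,\qquad Y_g\le U_g,\qquad Y_g\le1-U_{g-1}\tag{5}$$
for all $g$, together with the same conditions for the primed variables. These $6L$ conditions hold with $P$-probability one, and any $\lfloor r/2\rfloor$ of them involve at most $r$ variables. Hence $Q(\text{invalid})=O(\kappa)$.

A valid assignment is described by a tuple $\omega=(g,h,y,y')$. Here $g$ and $h$ are the positions where the thresholds jump, $Y_g=y$ and $Y'_h=y'$. On all assignments, define
$$I_\omega=\mathbf 1[U_{g-1}=0,\,U_g=1,\,Y_g=y]\cdot\mathbf 1[U'_{h-1}=0,\,U'_h=1,\,Y'_h=y'].$$
Let $\Omega$ be the set of tuples for which $(g,h)$ is an edge of $H$. Since $P(\Omega)=1$, it suffices to prove that $Q(D)\ge P(D)-O(\kappa)$ for every $D\subseteq\Omega$.

Split $\{1,\dots,L\}$ into $O(1+L/r)$ intervals of length at most $\max\{1,\lfloor r/12\rfloor\}$. For an interval $J=\{a+1,\dots,a'\}$, let $E_J$ be the event that $U_a=0$ and $U_{a'}=1$. Put
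$$f_J=\mathbf 1[E_J]\cdot\min\Big\{3,\sum_{\omega\in D:\ g\in J}I_\omega\Big\}.$$
On valid assignments, $\sum_Jf_J$ is the indicator of $D$. We claim that
$$|\mathbb E_Qf_J-\mathbb E_Pf_J|=O(\varepsilon).\tag{6}$$

Since $H$ is cubic, $f_J$ depends on at most $12|J|$ variables. This proves (6) when $r\ge12$.

When $r<12$, the interval is a single point $g$, and $f_J$ is simply a sum of at most 12 functions $I_\omega$. If (5) holds at $g$, the first factor of $I_\omega$ equals $Y_g$ for $y=1$ and $U_g-U_{g-1}-Y_g$ for $y=0$. The same is true of the second factor at $h$. So $I_\omega$ equals a product of two linear forms, except on an event of $P$-probability zero and $Q$-probability at most $6\varepsilon$. This product is bounded, and it is a signed sum of at most nine monomials in at most two variables each. As $r\ge2$, the claim (6) follows.

It remains to control the invalid assignments. Each $E_J$ involves at most two variables, so $\sum_JQ(E_J)\le1+O(\kappa)$. Each valid assignment lies in exactly one $E_J$. Hence
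$$\sum_JQ(E_J\cap\text{invalid})\le1+O(\kappa)-Q(\text{valid})=O(\kappa).$$
By (6), we conclude that
$$Q(D)\ge\sum_J\mathbb E_Qf_J-3\sum_JQ(E_J\cap\text{invalid})\ge P(D)-O(\kappa).\qquad\square$$

Put $\tau=10^{-5}$. By Lemma 5, there are absolute constants $0<c\le1/30$ and $\varepsilon_0>0$ such that the conditions
$$\varepsilon\le\varepsilon_0,\qquad L\le cr/\varepsilon\tag{7}$$
imply $d_W(P,Q)\le\tau$ for every transversal $W$. The next lemma gives the term $r/\varepsilon$ of the lower bound.

**Lemma 6** *If (7) holds and $M=1$, then $k+1>L/150$.*

*Proof.* Suppose not, and take $A$, $S$ and $B$ from Lemma 2. Since $M=1$, one transversal contains both $S$ and all vertices of $G$. Let $\mathcal A$ be the event that some vertex of $G$ in $A$ has a nonzero value, and define $\mathcal B$ in the same way for $B$. Under $P$ exactly one vertex is nonzero. Thus $Q(\mathcal A\cap\mathcal B)\le\tau$.

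If step 1 chooses a cut edge, the two outcomes of step 3 give the same value to $X_S$. One of them lies in $\mathcal A$ and the other in $\mathcal B$. Hence
$$\sum_s\min\{P(X_S=s,\mathcal A),\,P(X_S=s,\mathcal B)\}\ge\frac1{120},$$
and the same sum for $Q$ is at least $1/120-2\tau$. Conditional independence and Jensen's inequality now give
$$Q(\mathcal A\cap\mathcal B)\ge\sum_sQ(s)\min\{Q(\mathcal A\mid s),Q(\mathcal B\mid s)\}^2\ge\Big(\frac1{120}-2\tau\Big)^2>\tau,$$
a contradiction. □

When $M$ is large, the separator must take many different values. On the other hand, few of its variables outside the threshold nodes can be nonzero at the same time. Comparing these two facts gives the other term.

**Lemma 7** *If (7) holds and $L\ge10^5r$, then*
$$\log(M/240)\le30L\,(qL)^{10^5(k+1)/L}.$$

*Proof.* The inequality is immediate if $k+1>LM/150$. Otherwise, apply Lemma 2 to $G$. We start by finding a small set $\Sigma$ that contains most values of $X_S$.

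With $Q$-probability at least $1-\tau$, the threshold variables take one of the $3L$ joint values that are possible under $P$. Let $S'$ be the set of the other nodes of $S$, and let $\varphi$ be the fraction of them that are nonzero, with $\varphi=0$ if $S'$ is empty. Each of these nodes is nonzero with $P$-probability at most $1/(2L)$. Testing $r$ independent uniformly random nodes of $S'$ therefore shows that
$$\mathbb E_Q[1-(1-\varphi)^r]\le\frac r{2L}+\varepsilon\le\frac rL.$$
Let $\theta=10^5/L$. As $\theta r\le1$, we have $1-(1-\theta)^r\ge\theta r/2$, and so $Q(\varphi>\theta)\le2\tau$. At most $(eq/\theta)^{\theta|S'|}$ values of $X_{S'}$ have $\varphi\le\theta$. Thus there is a set $\Sigma$ with
$$Q(X_S\notin\Sigma)\le3\tau,\qquad|\Sigma|\le3L\,(qL)^{\theta(k+1)}.\tag{8}$$

Next, we show that $\Sigma$ is large. At least a fraction $1/120$ of the edges of $H$ have at least $M/120$ cut edges above them. Choose among these an induced matching $F$ of $H$ greedily. Each choice rules out at most 13 edges, itself included, so $F$ contains at least a fraction $1/1560$ of the edges of $H$.

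Let $t=\lceil M/240\rceil$. Above each $f\in F$, pick cut edges $u_{f,i}v_{f,i}$ for $i=1,\dots,t$, such that $u_{f,i}\in A$, $v_{f,i}\in B$, and the nodes $u_{f,1},\dots,u_{f,t}$ lie in the same fibre. Let $\mathcal A_i$ be the event that $u_{f,i}$ is nonzero for some $f\in F$. Let $\mathcal B_i$ be the same event for the nodes $v_{f,i}$.

Since $F$ is an induced matching, $\mathcal A_j\cap\mathcal B_i$ occurs under $P$ exactly when step 1 chooses some $f\in F$ and both $u_{f,j}$ and $v_{f,i}$ get the value 1. This is impossible for $i=j$, and it has probability at least $1/6240$ for $i\ne j$. The event depends on at most one node of each fibre, so its $Q$-probability differs by at most $\tau$. By conditional independence, for $i\ne j$,
$$\sum_sQ(s)\,Q(\mathcal B_i\mid s)\big(Q(\mathcal A_j\mid s)-Q(\mathcal A_i\mid s)\big)\ge\frac1{6240}-2\tau>10\tau.$$

By (8), any two of the $t$ vectors $(Q(\mathcal A_i\mid s))_{s\in\Sigma}$ therefore differ by more than $5\tau$ in some coordinate. Dividing $[0,1]^\Sigma$ into cubes of side $5\tau$ gives $t\le20000^{|\Sigma|}\le e^{10|\Sigma|}$. The bound on $|\Sigma|$ in (8) completes the proof. □

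We can now solve Problem 1.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge3$, $q\ge2$, $r\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$k^*(n,q,r,\varepsilon)=\Theta\left(\min\left\{n,\ \frac r\varepsilon\left(1+\frac{\log\log n}{\log(qr/\varepsilon)}\right)\right\}\right).$$

*Proof.* Every distribution has tree-width less than $n$. The other upper bound is Theorem 1 with $\delta=\varepsilon/r$ and a network $R$ without arcs.

For the lower bound, we decrease $\varepsilon_0$ as needed. First, $k^*\ge1$, because two equal fair bits are at constant distance from every product distribution. If $n\ge12$, let $L$ be the largest number of the form $3\cdot2^i$ that is at most $\min\{n/4,cr/\varepsilon\}$. Lemma 6 gives $k^*\ge\max\{1,L/150-1\}\ge L/300$. Thus $k^*=\Omega(\min\{n,r/\varepsilon\})$ for all $n$. This proves the theorem when $\log\log n\le4\log(qr/\varepsilon)$.

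Now suppose that $\log\log n>4\log(qr/\varepsilon)$. Let $L$ be the largest number of the form $3\cdot2^i$ that is at most $cr/\varepsilon$, and let $M$ be the largest power of two with $4LM\le n$. Then $30L\le(\log n)^{1/4}$. For small $\varepsilon_0$ we also have $L\ge10^5r$ and $M/240\ge\sqrt n$. Taking logarithms in Lemma 7, we get
$$\frac{10^5(k^*+1)}L\log(qL)\ge\log\log n-\log2-\frac14\log\log n\ge\frac12\log\log n.$$
Since $L=\Theta(r/\varepsilon)$, $qL\le qr/\varepsilon$ and $k^*\ge1$, the theorem follows. □

## 5 CONSEQUENCES FOR LEARNING

### 5.1 Learning from Data

Theorem 1 can be applied to an empirical distribution. If we accept an extra factor of at most $r$ in the tree-width, there is no need to search for a stable set.

**Corollary 1** *For $0<\varepsilon\le1$, a sample of size $m=O((q^r+r\log n)/\varepsilon^2)$ from any distribution $P$ suffices to find, with probability at least $2/3$, a network $Q$ with $d^{(r)}(P,Q)\le\varepsilon$ and tree-width*
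$$O\left(\frac r\varepsilon\left(r+\frac{\log\log n}{\log(qr/\varepsilon)}\right)\right).$$
*The running time is polynomial in $n$ and $m$, with the tables represented by the weighted support of $\mu$.*

*Proof.* Let $\hat P$ be the empirical distribution. For $|T|\le r$, the expectation of $d_T(P,\hat P)$ is at most $\sqrt{q^r/m}$. McDiarmid's inequality and a union bound give $d^{(r)}(P,\hat P)\le\varepsilon/2$ with probability at least $0.99$.

Every point in the support of $\hat P$ has mass at least $1/m$, so the empty set is $m$-stable for $\hat P$. Carry out the construction of Theorem 1 for $\hat P$, with $S_0=\emptyset$, $\lambda=m$, $\delta=\varepsilon/(2r)$ and uniform $R$. The tree-width bound follows from (4). The distribution $P'$ in Lemma 4 has at most $m^2\Lambda q/\alpha$ support points, so it can be listed in polynomial time. The sampling step succeeds with probability at least $3/4$. □

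For each fixed $r\ge2$, this tree-width is optimal by Theorem 2. We may also let $R$ be the output of a structure learning algorithm. This adds its tree-width to the bound, and (3) then limits the loss in average log-likelihood on the data.

### 5.2 Positive Tables and Hidden Variables

The factor $1/\varepsilon$ in Theorem 2 is the price of creating an index. It disappears when an index is already available. In the rest of this section all variables are binary.

If hidden nodes are allowed, then $\lceil\log_2m\rceil$ of them can select one of the $m$ samples above. This gives tree-width $O(r+\log\log n+\log(1/\varepsilon))$ for every distribution. If the true network has no extreme probabilities, the observed nodes can play the same role. The guarantee then holds even for improbable evidence.

**Theorem 3** *Let $P$ be a binary network of any structure whose table entries are at least $\gamma>0$, and let $0<\varepsilon<1$. There is a network $Q$ of tree-width at most*
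$$k=\left\lceil\frac1\gamma\log\frac{6r\log(2n)}{\varepsilon^2\gamma^r}\right\rceil$$
*with $|Q(x_T)-P(x_T)|\le\varepsilon P(x_T)$ for all $|T|\le r$ and all $x_T$. In particular, every conditional probability involving at most $r$ variables is correct within a factor $(1+\varepsilon)/(1-\varepsilon)$.*

*Proof.* We may assume that $k<n$. Exposing the variables of $T$ in topological order shows that $\gamma^{|T|}\le P(x_T)\le(1-\gamma)^{|T|}$.

Take any set $S$ of $k$ nodes. For each value $s$, independently draw a point from $P(\cdot\mid X_S=s)$ and give it mass $P(s)$. The resulting distribution $Q$ is indexed by $S$. For $|T|\le r$, the number $Q(x_T)$ is a sum of independent terms in $[0,e^{-\gamma k}]$, and its mean is $P(x_T)\ge\gamma^r$. By the Chernoff bound, it violates the claim with probability at most
$$2\exp(-\varepsilon^2\gamma^re^{\gamma k}/3)\le2(2n)^{-2r}.$$
There are at most $(2n)^r$ events $X_T=x_T$ with $1\le|T|\le r$, so some outcome satisfies all the inequalities. □

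### 5.3 Maximum Likelihood Parameters

For a fixed structure, the maximum likelihood tables converge to the conditional distributions of $P$, and so do the usual Bayesian estimates. We now show that these tables can be the wrong ones for inference, whichever structure is chosen. The same example shows that the bounds of Section 5.2 are tight for fixed $\gamma\le1/4$.

Let $\rho=10^{-5}$, let $N$ be the vertex set of some $G_j$, and let the variables take the values $\pm1$. In the network $P$, the left vertices are independent and uniform. Each right vertex $v$ has its three neighbors as parents, and its conditional mean is $\rho$ times their sum. All variables have mean zero, and $\mathbb E_PX_uX_v=\rho$ for every edge $uv$.

Part (a) below exploits the gap between mutual information and the common information of Wyner (1975). Part (b) uses standard arguments on matrices close to the identity; see Alon (2009).

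**Theorem 4** *For this network $P$, the following hold.*

*(a) Let $Q$ be a network on $N$ whose table entries are within $5\rho$ of the corresponding conditional probabilities of $P$. If $d^{(2)}(P,Q)\le\rho/4$, then $Q$ has tree-width greater than $n/300-1$.*

*(b) Let $2\le r\le n$ and $n^{-1/2}\le\varepsilon\le\rho^2/16$. Every binary network $Q$ with $d^{(r)}(P,Q)\le\varepsilon$ has tree-width $\Omega(r+\log\log n+\log(1/\varepsilon))$, even if it has hidden nodes.*

*Proof.* Let $k$ be the tree-width of $Q$. Both claims hold if $k+1>n/300$, since in (b) a product distribution is not accurate enough and so $k\ge1$. Otherwise, take $A$, $S$ and $B$ from Lemma 2. There are at least $n/40$ cut edges.

Write $z_v=\mathbb E_Q[X_v\mid X_S]$. For $u\in A$ and $v\in B$, we have $\mathbb E_QX_uX_v=\mathbb E_Qz_uz_v$. We will also use that the entropy of a sign with mean $z$ lies between $\log2-z^2$ and $\log2-z^2/2$.

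(a) Condition $P$ on all variables but one. A right vertex then has mean at most $3\rho$ in absolute value. For a left vertex the odds are within a factor $((1+3\rho)/(1-3\rho))^3$ of one, so its mean is at most $10\rho$ in absolute value. By averaging, the bound $10\rho$ holds under conditioning on any set of other variables.

Every row of every table of $Q$ thus has mean at most $20\rho$ in absolute value. By the chain rule, the entropy of $Q$ is at least $n\log2-400\rho^2n$.

On the other hand, each cut edge $uv$ satisfies
$$\mathbb E_Qz_u^2+\mathbb E_Qz_v^2\ge2\,\mathbb E_QX_uX_v\ge\rho.$$
Every vertex has degree three, so $\sum_{v\notin S}\mathbb E_Qz_v^2\ge\rho n/120$. By conditioning on $X_S$, we find that the entropy of $Q$ is at most
$$|S|\log2+\sum_{v\notin S}\Big(\log2-\frac12\mathbb E_Qz_v^2\Big)\le n\log2-\frac{\rho n}{240}.$$
This is a contradiction, as $400\rho<1/240$.

(b) Greedily choose cut edges whose right endpoints have disjoint neighborhoods. Each choice rules out at most 21 edges, itself included. We obtain $t\ge n/840$ edges $u_iv_i$ with $u_i\in A$ and $v_i\in B$, and the pairs $(X_{u_i},X_{v_i})$ are independent under $P$. The matrix $\Gamma_{ij}=\mathbb E_Qz_{u_i}z_{v_j}$ has rank at most $2^{k+1}$, and its entries are within $2\varepsilon$ of those of $\rho I$. We derive three bounds.

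First, $\Gamma_{ii}-\Gamma_{ji}>\rho/2$ for $i\ne j$. So $z_{u_i}$ and $z_{u_j}$ differ by more than $\rho/2$ at some value of $X_S$. Hence $t\le(4/\rho)^{2^{k+1}}$, and $k\ge\log_2\log n-O(1)$.

Second, the rank of $\Gamma$ is at least
$$\frac{(\operatorname{tr}\Gamma)^2}{\sum_{i,j}\Gamma_{ij}^2}\ge\frac{(t\rho/2)^2}{4t\rho^2+4t^2\varepsilon^2}=\Omega(\varepsilon^{-2}).$$
Hence $k\ge2\log_2(1/\varepsilon)-O(1)$.

Third, let $\ell=\min\{t,\lfloor r/2\rfloor\}=\Omega(r)$, and consider the mutual information between $(X_{u_i})_{i\le\ell}$ and $(X_{v_i})_{i\le\ell}$. It is at least $\ell\rho^2/2$ under $P$, and at most $(k+1)\log2$ under $Q$. By Fano's inequality, two distributions on $a$ bits at distance at most $\varepsilon$ have entropies within $(\varepsilon a+1)\log2$ of each other. Therefore
$$(k+1)\log2\ge\frac{\ell\rho^2}2-(4\varepsilon\ell+3)\log2\ge\frac{\ell\rho^2}4-3.$$

The three bounds, together with $k\ge1$, prove the claim. □

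Table 1 collects the results. On the network of Theorem 4, and for pairs of variables at a fixed accuracy, the choice of parameters alone changes the required tree-width from $\Theta(n)$ to $\Theta(\log\log n)$.

**Table 1:** Worst-case tree-width needed for error $\varepsilon$ on all sets of $r\ge2$ binary variables. Here $\varepsilon$ is below an absolute constant, and $n=6\cdot2^j$ is sufficiently large in terms of $r$ and $\varepsilon$.

| True distribution | Approximating network | Tree-width |
|---|---|---|
| Arbitrary | No hidden nodes | $\Theta\big(\frac r\varepsilon\big(1+\frac{\log\log n}{\log(r/\varepsilon)}\big)\big)$ |
| Arbitrary | Hidden nodes allowed | $\Theta(r+\log\log n+\log\frac1\varepsilon)$ |
| Table entries at least $1/4$ | No hidden nodes | $\Theta(r+\log\log n+\log\frac1\varepsilon)$ |
| Table entries at least $1/4$ | Maximum likelihood tables | $\Theta(n)$ |

## 6 DISCUSSION

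We have determined the tree-width that accurate inference requires in the worst case. The results also compare the two approaches considered by Parviainen et al. (2014). In an unconstrained binary network, forward sampling estimates a marginal on $r$ variables from $O(2^r/\varepsilon^2)$ samples. Junction tree inference works with tables of size $2^{k+1}$. If the true tables are bounded away from zero, or hidden nodes are allowed, these two quantities are polynomially related, up to factors polylogarithmic in $n$. Without either condition, the junction tree tables may have to be exponential in $1/\varepsilon$. With maximum likelihood parameters, they may have to be exponential in $n$.

Our networks store a weighted sample in their tables, so their arcs should not be read as dependencies in the data. Their extra parameters would also be penalized by scores such as BIC, since (3) concerns only the likelihood. We have not tried to optimize the constants, and some of them are very large.

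Two questions remain. The first is whether the extra factor $r$ in Corollary 1 can be removed in time polynomial in $n$ and the sample size. The second is whether the least sufficient tree-width for a *given* distribution can be approximated efficiently. By Theorem 4, a method that finds such networks has to choose the parameters for the queries, and not only the structure.
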